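\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eh}{\hat{\mathcal{E}}}

\begin{document}

\title{An Elementary Convergence Proof for the Smoothing Newton Method in
Bilevel Hyperparameter Optimization for SVC with Logistic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularization parameter of support vector classification (SVC) with
logistic loss can be chosen by solving a bilevel program. Wang and Li apply a
squared smoothing Newton method to the resulting KKT system. Their main theorem
says that the iterates converge superlinearly to any accumulation point at which
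a scalar second-order condition holds. In this paper, we give a short,
self-contained proof of that theorem. When the slope of the Huber function is
frozen at its current value, each search direction becomes an ordinary inexact
Newton direction for a smooth map. These maps form a compact one-parameter
family, and those used near a solution all vanish at that solution. One
determinant and Taylor's formula then replace generalized Jacobians and strong
semismoothness. Strict complementarity is not assumed, and no convergence
theorem is quoted.
\end{abstract}

\noindent\textbf{Keywords:} Support vector classification, Bilevel optimization,
Logistic loss, Huber function, Smoothing Newton method, Superlinear convergence

\section{Introduction}\label{sec1}

The performance of support vector classification (SVC) depends on a
regularization parameter, which is usually chosen by cross validation. Bennett
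et al.\ \cite{Bennett} treat this choice as a bilevel program. Li et al.\
\cite{LiQ} study the program for the $l_1$-loss, where it leads to a large number
of complementarity constraints, and Wang et al.\ \cite{WangLiZhang} design a
smoothing damped Newton method for that case. For the logistic loss, Wang and Li
\cite{WangLi} obtain a smooth nonlinear program whose KKT system has a single
complementarity pair. They solve it by a squared smoothing Newton method (SN).
Their main result \cite[Theorem 4.4]{WangLi} is that the whole sequence converges
with order $1+\tau$ to any accumulation point at which a certain scalar $z$ is
positive. Here $\tau\in(0,1]$ is a parameter of the method.

SN belongs to a well-studied class of methods. Qi et al.\ \cite{QiSunZhou} treat
the smoothing parameter as an unknown and drive it to zero together with the
residual. Sun et al.\ \cite{SunSunQi} extend this to matrix equations, and Gao
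and Sun \cite{GaoSun} allow inexact linear solves. Liang et al.\ \cite{Liang}
develop, for semidefinite programming, the version with the Huber function that
is adopted in \cite{WangLi}. The rates in these papers rest on the semismooth
Newton theory of Qi and Sun \cite{QiSun}.

The proof in \cite{WangLi} follows this route. It shows that the Jacobian is
nonsingular when the smoothing parameter is positive, and takes global
convergence from two lemmas and a theorem of \cite{Liang}. It then shows that
every element of Clarke's generalized Jacobian at the limit is nonsingular, and
bounds the nearby inverses by \cite[Proposition 3.1]{QiSun}. Lastly, it uses the
strong semismoothness of the Huber function, its preservation under composition,
and a residual estimate from \cite{Liang}. The local theory can be phrased more
economically with Newton derivatives \cite[Chapter 14]{Clason}, but the
linearization estimate and the inverse bound are then hypotheses that remain to
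be verified.

One may therefore ask whether the theorem needs nonsmooth analysis at all. We
show that it does not, by three simplifications. Firstly, we freeze the slope
$\theta\in[0,1]$ of the Huber function. This gives smooth maps $G_\theta$, and the
ones used near a solution vanish there. Taylor's formula thus replaces strong
semismoothness, even when strict complementarity fails. Secondly, we let $\theta$
range freely over $[0,1]$. A single determinant then bounds the inverse Jacobians
in both the global and the local phase, so the generalized Jacobian is never
computed and its upper semicontinuity is not needed. Thirdly, we bound the
smoothing parameter from below by noting that its update is a convex combination.
This removes the invariant neighborhood customary in this literature since
\cite{QiSunZhou}.

Several ideas are borrowed. Viewing a nonsmooth Newton step as a classical step
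for a smooth piece with the same zero goes back to Kojima and Shindo
\cite{Kojima}. Their argument concerns finitely many smooth pieces, and it does
not apply to the three branches of the Huber function, since the branch
$t^2/(2\epsilon)$ is singular at $\epsilon=0$. We use instead the continuum of
linear pieces in the well-known max representation of that function; see Nesterov
\cite{Nesterov}. After this reduction, the arguments are the classical ones for
smooth inexact Newton methods, as in Dembo et al.\ \cite{Dembo} and Eisenstat and
Walker \cite{Eisenstat}, and we give them in full. The block elimination behind
our determinant is that of \cite[Lemma 4.1]{WangLi}.

Sect.~\ref{sec2} recalls the bilevel model. Sect.~\ref{sec3} gives its KKT system
and explains the condition $z>0$. Sect.~\ref{sec4} states the method and proves
the theorem, and Sect.~\ref{sec5} concludes.

\medskip\noindent\textbf{Notations.}
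We write $[k]:=\{1,\dots,k\}$. The symbol $\|\cdot\|$ is the Euclidean norm or the
induced matrix norm, and $\mathbf 1$ is the vector of ones. Scalar functions act
on vectors componentwise. Numbered items of \cite{WangLi} refer to its arXiv
version.

\section{The Bilevel Model for Logistic-SVC}\label{sec2}

In this section, we recall the model of \cite{WangLi}. In $T$-fold cross
validation, fold $j\in[T]$ has validation data $(\bar x_i^{(j)},\bar y_i^{(j)})$,
$i\in[m_1]$, and training data $(\hat x_i^{(j)},\hat y_i^{(j)})$, $i\in[m_2]$, all in
$\R^n\times\{\pm1\}$. The hyperparameter $C$ is selected by
\begin{equation}\label{eq_bilevel}
\begin{aligned}
\min_{C\ge0,\ w^{(1)},\dots,w^{(T)}}\quad&
\frac1{Tm_1}\sum_{j=1}^T\sum_{i=1}^{m_1}
\log\Big(1+e^{-\bar y_i^{(j)}\bar x_i^{(j)\top}w^{(j)}}\Big)\\
\text{s.t.}\quad&
w^{(j)}=\arg\min_{u\in\R^n}\Big\{\frac12\|u\|^2+C\sum_{i=1}^{m_2}
\log\Big(1+e^{-\hat y_i^{(j)}\hat x_i^{(j)\top}u}\Big)\Big\},\quad j\in[T].
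\end{aligned}
\end{equation}

\section{The Single-Level Problem and Its Optimality Conditions}\label{sec3}

In this section, we fix the notation in which the main theorem is stated.

\subsection{Reduction to a single level}

Stack the $w^{(j)}$ into $w\in\R^{Tn}$ and the training labels into $\hat y$. Let
$A$ and $X$ be the block diagonal matrices whose $j$-th blocks have rows
$\bar y_i^{(j)}\bar x_i^{(j)\top}$ and columns $\hat x_i^{(j)}$, respectively. Put
\[
f(w):=\mathbf 1^\top\log(\mathbf 1+e^{-Aw}),\qquad
g(w):=\tfrac12X\big(\tanh(\tfrac12X^\top w)-\hat y\big).
\]
Both maps are $C^\infty$. Since $g$ is the gradient of the convex training loss,
$\nabla g(w)$ is symmetric positive semidefinite. The lower-level problems are
strongly convex, so \eqref{eq_bilevel} is equivalent to
\begin{equation}\label{eq_nlp}
\min_{v=(C,w)}\ \frac{f(w)}{Tm_1}\qquad\text{s.t.}\quad C\ge0,\quad w+Cg(w)=0.
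\end{equation}

\subsection{The KKT system of \eqref{eq_nlp}}

Let $L(C,\mu,w):=f(w)/(Tm_1)+\mu^\top(w+Cg(w))$. The multiplier of the constraint
$C\ge0$ equals $\mu^\top g(w)$, and the KKT system reads
\begin{equation}\label{eq_kkt}
0\le\mu^\top g(w)\perp C\ge0,\qquad \nabla_wL(C,\mu,w)=0,\qquad w+Cg(w)=0.
\end{equation}

\subsection{The second-order condition for \eqref{eq_nlp}}

Define the symmetric matrices $P:=I+C\nabla g(w)$ and
$\alpha:=\nabla^2_{ww}L(C,\mu,w)$. On the open set where $P$ is invertible, which
contains all points with $C\ge0$, define the continuous function
\begin{equation}\label{eq_z}
z(\mu,v):=g^\top P^{-1}\big(\alpha P^{-1}g-2\nabla g\,\mu\big),
\end{equation}
with $g$ and $\nabla g$ evaluated at $w$. The condition $z(\mu,v)>0$ means that $z$
is defined and positive at that point.

The convergence proof does not use the next proposition, but it explains the
condition. It is \cite[Theorem 3.5]{WangLi}, since the quantity $\iota(\mu)$ used
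there equals $z(\mu,0)$. We prove it by implicit differentiation, a standard
device in hyperparameter optimization \cite{Bengio}.

\begin{proposition}\label{prop_min}
Let $(C^*,\mu^*,w^*)$ satisfy \eqref{eq_kkt} and put
$\lambda^*:=\mu^{*\top}g(w^*)$. If $\lambda^*>0$ or $z(\mu^*,v^*)>0$, then $v^*$ is a
strict local minimizer of \eqref{eq_nlp}.
\end{proposition}

\begin{proof}
By the implicit function theorem, the solutions of $w+Cg(w)=0$ near $v^*$ form a
smooth curve $w(C)$ with $w'=-P^{-1}g$. On this curve the objective equals
$\varphi(C):=L(C,\mu^*,w(C))$. Since $\nabla_wL=0$ at the KKT point,
\[
\varphi'(C^*)=\lambda^*,\qquad
\varphi''(C^*)=(w')^\top\alpha w'+2\mu^{*\top}\nabla g\,w'=z(\mu^*,v^*).
\]
If $\lambda^*>0$, then $C^*=0$ and $\varphi$ is strictly increasing near $0$.
Otherwise $\varphi'(C^*)=0<\varphi''(C^*)$.
\end{proof}

\section{The Squared Smoothing Newton Method and Its Convergence}\label{sec4}

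In this section, we first relate the smoothing system to a family of smooth maps.
We then state the method and prove its convergence.

\subsection{The smoothing system and the frozen slope}

Write $b=(\epsilon,C,\mu,w)$, always with $\epsilon\ge0$, and let
$t(b):=C-\mu^\top g(w)$. The Huber function is given by $h(0,t):=\max\{t,0\}$ and,
for $\epsilon>0$, by
\[
h(\epsilon,t):=\begin{cases}
t-\epsilon/2,&t>\epsilon,\\
t^2/(2\epsilon),&0\le t\le\epsilon,\\
0,&t<0.
\end{cases}
\]
It is continuous, also at $\epsilon=0$, because
$|h(\epsilon,t)-h(0,t)|\le\epsilon/2$. Fix $\kappa>0$. The smoothing system of
\cite{WangLi} is $\Eh(b)=0$, where
\begin{equation}\label{eq_E}
\Eh(b)=\begin{bmatrix}\epsilon\\ \E(b)\end{bmatrix}
:=\begin{bmatrix}
\epsilon\\ (1+\kappa\epsilon)C-h(\epsilon,t(b))\\ \nabla_wL(C,\mu,w)\\ w+Cg(w)
\end{bmatrix}.
\end{equation}
It holds exactly when $\epsilon=0$ and $(C,\mu,w)$ satisfies \eqref{eq_kkt}.

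The representation
$h(\epsilon,t)=\max_{0\le\theta\le1}(\theta t-\epsilon\theta^2/2)$ suggests the maps
\begin{equation}\label{eq_G}
G_\theta(b):=\begin{bmatrix}
\epsilon\\ (1+\kappa\epsilon)C-\theta\,t(b)+\epsilon\theta^2/2\\
\nabla_wL(C,\mu,w)\\ w+Cg(w)
\end{bmatrix},\qquad\theta\in[0,1].
\end{equation}
They are $C^\infty$ jointly in $(\theta,b)$, with no singularity at $\epsilon=0$. We
write $G_\theta'$ for the Jacobian in $b$ with $\theta$ held fixed. For
$\epsilon>0$, let $\theta(b)$ be the point of $[0,1]$ nearest to $t(b)/\epsilon$.

\begin{lemma}\label{lem_freeze}
{\rm(i)} On $\{\epsilon>0\}$ the map $\Eh$ is continuously differentiable. With $J$
denoting its Jacobian,
\[
\Eh(b)=G_{\theta(b)}(b),\qquad J(b)=G'_{\theta(b)}(b).
\]
{\rm(ii)} If $\Eh(\bar b)=0$, then $G_{\theta(b)}(\bar b)=0$ for all $b$ with
$\epsilon>0$ that are sufficiently close to $\bar b$.
\end{lemma}

\begin{proof}
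(i) On the three branches of $h$ we have $\theta=1$, $t/\epsilon$ and $0$,
respectively. On each of them,
\[
h=\theta t-\epsilon\theta^2/2,\qquad \partial_th=\theta,\qquad
\partial_\epsilon h=-\theta^2/2.
\]
These expressions agree where the branches meet, so $h$ is $C^1$ for $\epsilon>0$.
The chain rule gives the claim.

(ii) Since $\bar\epsilon=0$, we have $G_{\theta}(\bar b)=\Eh(\bar b)=0$ whenever
$\theta\,t(\bar b)=\max\{t(\bar b),0\}$. If $t(\bar b)=0$, every $\theta$ satisfies
this equation. If $t(\bar b)>0$, then $t(b)>\epsilon$ near $\bar b$, so
$\theta(b)=1$. If $t(\bar b)<0$, then $\theta(b)=0$ near $\bar b$.
\end{proof}

\subsection{The method}

Let $\psi:=\|\Eh\|^2$. Algorithm~\ref{algo} is the method of \cite{WangLi}.

\begin{algorithm}[ht]
\caption{The squared smoothing Newton method (SN)}\label{algo}
Choose $\hat\epsilon,\hat\eta,\hat r>0$, $r,\rho\in(0,1)$, $\sigma\in(0,\frac12)$ and
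$\tau\in(0,1]$ such that $\delta:=\sqrt2\max\{r\hat\epsilon,\hat\eta\}<1$. Put
$c:=2\sigma(1-\delta)\in(0,1)$. Choose $b^0$ with $\epsilon^0>0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Put $e_k:=\|\Eh(b^k)\|$ and stop if $e_k=0$. Otherwise put
\[
\eta_k:=\min\{1,\hat re_k^\tau\},\qquad \zeta_k:=r\min\{1,e_k^{1+\tau}\}.
\]
\item Find $\Delta b^k=(\Delta\epsilon^k,\Delta C^k,\Delta\mu^k,\Delta w^k)$, by Bi-CG
or any other solver, such that
\begin{gather}
s^k:=\Eh(b^k)+J(b^k)\Delta b^k
=\begin{bmatrix}\zeta_k\hat\epsilon\\ \mathcal R_k\end{bmatrix},
\label{eq_newton}\\
\|\mathcal R_k\|\le\hat\eta e_k,\qquad
\|\mathcal R_k\|\le\eta_k\big\|\E(b^k)+\nabla_\epsilon\E(b^k)\Delta\epsilon^k\big\|.
\label{eq_tol}
\end{gather}
\item Set $b^{k+1}:=b^k+\rho^{\ell_k}\Delta b^k$, where $\ell_k$ is the least integer
$\ell\ge0$ with
\begin{equation}\label{eq_armijo}
\psi(b^k+\rho^\ell\Delta b^k)\le(1-c\rho^\ell)\,\psi(b^k).
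\end{equation}
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem_reading}
In two places we read the algorithm as the analysis in \cite{WangLi} requires.
First, its input list has $\epsilon^0\in\R$, but its Jacobian is derived only for
$\epsilon>0$ and its proofs use $\epsilon^k>0$. We allow any $\epsilon^0>0$. After a
shift of the index, this covers every run in which some $\epsilon^k$ is positive.
Second, the last norm in \eqref{eq_tol} is that of the right-hand side of the
reduced Newton system \cite[(26)]{WangLi}. The algorithm box there misprints it,
omitting $\Delta\epsilon^k$ and adding vectors of different lengths. We use this
tolerance only to obtain $\|\mathcal R_k\|=O(e_k^{1+\tau})$ near the limit, an
estimate that the original proof also needs.
\end{remark}

Two facts follow at once from the definition. The first row of
\eqref{eq_newton} says $\Delta\epsilon^k=\zeta_k\hat\epsilon-\epsilon^k$, so
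\begin{equation}\label{eq_eps}
\epsilon^{k+1}=(1-\rho^{\ell_k})\epsilon^k+\rho^{\ell_k}\zeta_k\hat\epsilon
\ \ge\ \min\{\epsilon^k,\zeta_k\hat\epsilon\}>0.
\end{equation}
For the same reason all trial points have $\epsilon>0$. Also $\zeta_k\le re_k$, so
\begin{equation}\label{eq_s}
\|s^k\|\le\sqrt{(r\hat\epsilon)^2+\hat\eta^2}\;e_k\le\delta e_k.
\end{equation}

\subsection{Global and superlinear convergence}

We begin with bounds on $G_\theta$ that are uniform in $\theta$. The point $\bar b$
need not be a solution.

\begin{lemma}\label{lem_bounds}
Let $\bar b$ satisfy $\bar\epsilon\ge0$ and $z(\bar\mu,\bar v)>0$. There are
$\gamma>0$ and $K\ge1$ such that, for all $\theta\in[0,1]$ and all $b$ in
$B:=\{b:\epsilon\ge0,\ \|b-\bar b\|\le\gamma\}$, the matrix $G_\theta'(b)$ is
invertible and
\[
\|G_\theta'(b)\|\le K,\qquad\|G_\theta'(b)^{-1}\|\le K,\qquad
\|G_\theta(b)-G_\theta(\bar b)-G_\theta'(b)(b-\bar b)\|\le K\|b-\bar b\|^2.
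\]
\end{lemma}

\begin{proof}
Choose $\gamma$ so that $P$ is invertible and $z>0$ on $B$. By \eqref{eq_G},
\begin{equation}\label{eq_jac}
G_\theta'(b)=\begin{bmatrix}
1&0&0&0\\
\kappa C+\theta^2/2&1+\kappa\epsilon-\theta&\theta g^\top&\theta\mu^\top\nabla g\\
0&\nabla g\,\mu&P&\alpha\\
0&g&0&P
\end{bmatrix}.
\end{equation}
By \eqref{eq_z} and the symmetry of $P$ and $\nabla g$,
\[
\begin{bmatrix}g^\top&\mu^\top\nabla g\end{bmatrix}
\begin{bmatrix}P&\alpha\\0&P\end{bmatrix}^{-1}
\begin{bmatrix}\nabla g\,\mu\\ g\end{bmatrix}
=g^\top P^{-1}(\nabla g\,\mu-\alpha P^{-1}g)+\mu^\top\nabla g\,P^{-1}g=-z.
\]
Taking the Schur complement of the lower right $2\times2$ block, we get
\[
\det G_\theta'(b)=(\det P)^2\big(\kappa\epsilon+(1-\theta)+\theta z\big)>0.
\]
Hence $G_\theta'(b)$, its inverse and the second derivative $G_\theta''(b)$ are
continuous, and so bounded, on the compact set $[0,1]\times B$. As $B$ is convex,
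the last inequality of the lemma is Taylor's formula at $b$.
\end{proof}

We next show that the accumulation point is a solution.

\begin{theorem}\label{thm_global}
Let $\bar b$ be an accumulation point of an infinite sequence $\{b^k\}$ generated
by SN. If $z(\bar\mu,\bar v)>0$, then $\Eh(\bar b)=0$.
\end{theorem}

\begin{proof}
By \eqref{eq_armijo} the sequence $e_k$ decreases, and by continuity its limit is
$\bar e:=\|\Eh(\bar b)\|$. Suppose that $\bar e>0$. Then $\inf_j\zeta_j>0$, and
\eqref{eq_eps} gives $\epsilon^k\ge\min\{\epsilon^0,\hat\epsilon\inf_j\zeta_j\}$ for
all $k$. So $\bar\epsilon>0$, and $\Eh$ is $C^1$ near $\bar b$.

For $b^k\in B$, Lemmas \ref{lem_freeze}(i) and \ref{lem_bounds} and \eqref{eq_s}
give $\|\Delta b^k\|\le K\|s^k-\Eh(b^k)\|\le2Ke_0$. Hence
$(b^k,\Delta b^k)\to(\bar b,d)$ along a subsequence, for some $d$. In the limit,
\eqref{eq_s} becomes $\|\Eh(\bar b)+J(\bar b)d\|\le\delta\bar e$. Therefore
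\begin{equation}\label{eq_descent}
\nabla\psi(\bar b)^\top d
=2\Eh(\bar b)^\top\big(\Eh(\bar b)+J(\bar b)d\big)-2\bar e^2
\le-2(1-\delta)\bar e^2<-c\,\psi(\bar b).
\end{equation}
So there is an integer $\ell\ge0$ with
$\psi(\bar b+\rho^\ell d)<(1-c\rho^\ell)\psi(\bar b)$. By continuity, this same
$\ell$ satisfies \eqref{eq_armijo} for all large $k$ in the subsequence. For these
$k$ we have $\ell_k\le\ell$, and thus $e_{k+1}^2\le(1-c\rho^\ell)e_k^2$. Letting
$k\to\infty$ gives $\bar e^2\le(1-c\rho^\ell)\bar e^2$, a contradiction.
\end{proof}

We can now prove the main theorem, \cite[Theorem 4.4]{WangLi}.

\begin{theorem}\label{thm_main}
Let $\bar b$ be an accumulation point of an infinite sequence $\{b^k\}$ generated
by SN. If $z(\bar\mu,\bar v)>0$, then $\Eh(\bar b)=0$, the whole sequence converges
to $\bar b$, and
\[
\|b^{k+1}-\bar b\|=O\big(\|b^k-\bar b\|^{1+\tau}\big).
\]
Moreover, $\ell_k=0$ for all large $k$.
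\end{theorem}

\begin{proof}
By Theorem \ref{thm_global}, $\Eh(\bar b)=0$. Take $K$ and $\gamma$ from Lemma
\ref{lem_bounds}. Decrease $\gamma$ so that $K^2\gamma\le\frac12$ and Lemma
\ref{lem_freeze}(ii) applies on $B_+:=\{b\in B:\epsilon>0\}$. For $b\in B_+$, the two
lemmas with $\theta=\theta(b)$ give $\|J(b)\|\le K$, $\|J(b)^{-1}\|\le K$ and
\begin{equation}\label{eq_taylor}
\|\Eh(b)-J(b)(b-\bar b)\|\le K\|b-\bar b\|^2.
\end{equation}
The right-hand side is at most $\|b-\bar b\|/(2K)$, so
\begin{equation}\label{eq_equiv}
\frac1{2K}\|b-\bar b\|\le\|\Eh(b)\|\le2K\|b-\bar b\|,\qquad b\in B_+.
\end{equation}

Put $D_k:=\|b^k-\bar b\|$ and suppose that $D_k\le\gamma$, so that $b^k\in B_+$. Both
$\epsilon^k$ and $\zeta_k\hat\epsilon$ lie in $[0,e_k]$, and hence
$|\Delta\epsilon^k|\le e_k$. Also $\|\nabla_\epsilon\E(b^k)\|\le\|J(b^k)\|\le K$. By
\eqref{eq_tol},
\[
\|s^k\|\le\zeta_k\hat\epsilon+\|\mathcal R_k\|
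\le\big(r\hat\epsilon+\hat r(1+K)\big)e_k^{1+\tau}.
\]
Now \eqref{eq_newton} can be written as
\[
b^k+\Delta b^k-\bar b=J(b^k)^{-1}\Big(s^k-\big[\Eh(b^k)-J(b^k)(b^k-\bar b)\big]\Big).
\]
Using \eqref{eq_taylor}, $e_k\le2KD_k$ and $D_k^2\le D_k^{1+\tau}$, we obtain a
constant $M$, independent of $k$, with
\begin{equation}\label{eq_rate}
\|b^k+\Delta b^k-\bar b\|\le MD_k^{1+\tau}.
\end{equation}

Choose $\gamma_0\in(0,\gamma]$ with $4K^2M\gamma_0^\tau\le\sqrt{1-c}$, and suppose
that $D_k\le\gamma_0$. By \eqref{eq_rate}, the point $b^k+\Delta b^k$ is within
$D_k/4$ of $\bar b$. Its first coordinate is $\zeta_k\hat\epsilon>0$, so it lies in
$B_+$. Applying \eqref{eq_equiv} to this point and to $b^k$, we get
\[
\|\Eh(b^k+\Delta b^k)\|\le2KMD_k^{1+\tau}\le4K^2M\gamma_0^\tau e_k\le\sqrt{1-c}\;e_k.
\]
This is \eqref{eq_armijo} with $\ell=0$. Hence $b^{k+1}=b^k+\Delta b^k$ and
$D_{k+1}\le D_k/4$.

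Since $\bar b$ is an accumulation point, $D_k\le\gamma_0$ holds for some $k$, and by
induction for all later $k$. Thus $D_k\to0$, and \eqref{eq_rate} is the asserted
rate.
\end{proof}

By Proposition \ref{prop_min}, the limit $\bar v$ is a strict local minimizer of
\eqref{eq_nlp}.

\begin{remark}
Like \cite[Theorem 4.4]{WangLi}, Theorem \ref{thm_main} concerns a given infinite
run. An iteration can be carried out whenever $J(b^k)$ is nonsingular, in
particular when $z(\mu^k,v^k)>0$. Indeed, $\mathcal R_k=0$ is then attainable, and
the computation \eqref{eq_descent} at $(b^k,\Delta b^k)$ shows that $\ell_k$ is
finite.

The additional assertion in \cite[Theorem 4.2]{WangLi} that SN is always well
defined is not used here, and it can fail. Take $T=2$ and $n=m_1=m_2=1$, let both
data points be $(1,1)$, and start from $b^0=(1,-4,0,0)$. Then $P=0$,
$g=-\frac12\mathbf 1$ and $\theta(b^0)=0$. If $\mathcal R_0=0$, then by
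\eqref{eq_jac} the last block row of \eqref{eq_newton} forces $\Delta C^0=4$, and the
second row then forces $\Delta\epsilon^0=0$. But
$\Delta\epsilon^0=\zeta_0\hat\epsilon-1<0$. So the linear system is inconsistent, and
\eqref{eq_tol} cannot be met when $\hat\eta$ is small.
\end{remark}

\section{Conclusion}\label{sec5}

We have proved the convergence theorem of Wang and Li with the same second-order
hypothesis, the same inexact steps and the same order $1+\tau$. At every iterate,
the smoothing system agrees to first order with one member of a compact family of
smooth maps, and near a solution that member vanishes at the solution. The rest
of the proof is a determinant, compactness and Taylor's formula. The case
$\bar C=\bar\mu^\top g(\bar w)=0$, in which strict complementarity fails, needs no
extra work, because all members of the family then vanish at $\bar b$.

\end{document}
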